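# Learning Unbiased Labels from Two K-Approval Votes with Unknown Distractors of Bounded Bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** In K-approval crowdsourcing, a worker marks $K$ of $D$ alternatives. The existing analysis of iterative inference from such votes assumes that the wrong alternatives on a ballot are chosen uniformly. We give each correct answer its own unknown distribution over ballots, which may have exponentially many free parameters. We assume that ballots are independent and identically distributed given the answer. With a fixed probability of at least $1/C$ a ballot is attentive and contains the answer, and otherwise it is independent of the answer. The joint law of the answer and an attentive ballot is within a factor $C$ of uniform. For $K<D/2$, we give an iterative algorithm that sees two ballots per task and no gold labels. It learns to convert two ballots into an estimate of the one-hot correct answer with bias at most $\varepsilon$. Its sample size and running time are polynomial in $D$, $C$ and $1/\varepsilon$, uniformly in $K$, with no condition-number or anchor assumption. The same holds for $K=D/2$ if all ballots are attentive. For every $D/2<K<D$ and sufficiently large $C$, no number of tasks suffices.

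**Keywords:** crowdsourcing; approval voting; inference algorithms; nonparametric mixtures; weak supervision

## 1. Introduction

Crowdsourced labels are cheap because they are unverified. A requester therefore has to learn how workers err from the same responses that are used to infer the answers. Many platforms reduce errors by letting a worker approve $K$ of the $D$ alternatives. The ballot is then more likely to contain the correct answer, but it also contains wrong ones, called *distractors*.

Kim, Lee and Jung [1] proposed an iterative algorithm for these ballots and analyzed it with uniformly random distractors. Actual distractors depend on the answer and on one another. A worker who sees a coyote may add "wolf" or "fox" but seldom "turkey", and may tend to add only one of the first two.

For single-choice votes, the usual remedy is to learn a confusion matrix. The corresponding table for approval votes has $D\binom DK$ entries. Standard moment methods also ask for three responses per task and a well-conditioned table.

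In this paper, we show that two approval ballots per task can stand in for a gold label, without estimating this table. We make three assumptions, stated precisely in Section 3:

- Ballots are independent and identically distributed given the answer, as when workers are drawn at random from a pool.
- With a fixed probability of at least $1/C$, a ballot is attentive and contains the answer. Otherwise it follows an arbitrary law that ignores the task.
- The joint law of the answer and an attentive ballot is within a factor $C$ of uniform. It need not have any parametric form.

Our main result is that, for $K<D/2$, one can learn a map $\psi$ from pairs of ballots to $\mathbb R^D$ whose conditional mean is within $\varepsilon$ of the one-hot correct answer. Learning takes time and samples polynomial in $D$, $C$ and $1/\varepsilon$, and the values of $\psi$ are bounded by a polynomial in $D$ and $C$. Averaging $\psi$ gives an aggregation rule with exponentially decaying error. The map can also replace gold labels in grading workers and classifiers that are conditionally independent of the two ballots.

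The boundary $K=D/2$ is exact in the following sense. The result extends to $K=D/2$ when all ballots are attentive. For $K>D/2$ and large enough $C$, two models with very different answer frequencies produce identical data. The condition $D\ge 2K$, which enters [1] as a convenience in one estimate, thus marks a phase transition.

The main difficulty is that the model is identified by pairs of ballots that share at most one alternative. When $K$ is proportional to $D$, such pairs can be exponentially rare. Our algorithm fits a simple surrogate to observable statistics and evaluates the surrogate on those rare pairs. The surrogate may be far from the true model, but we prove that it gives the right averages.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 describes the algorithms. Section 5 proves the guarantee and the phase transition. Section 6 gives examples, and Section 7 concludes.

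## 2. Related Work

Approval ballots in crowdsourcing were studied by Shah, Zhou and Peres [2] for incentives, and by Procaccia and Shah [3] under specified noise models. The algorithm of [1] extends the message passing of Karger, Oh and Shah [4]. It learns one reliability per worker and treats all distractors alike.

General confusion matrices go back to Dawid and Skene [5]. Three conditionally independent responses identify them under rank conditions [6,7], and spectral methods estimate them with guarantees that depend on singular values [8]. Three annotators remain the standard sufficient condition in recent work [9,10]. For identically distributed responses, Vandermeulen and Scott [11] showed that a mixture of $D$ arbitrary distributions needs $2D-1$ responses in the worst case. Three suffice under linear independence, and two suffice under joint irreducibility, an anchor-type condition. Pairwise methods for crowdsourcing use anchors or a scattering condition [12].

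Our models have no anchors when $K\ge2$, since every ballot is possible under at least $K$ answers. Their tables can be exponentially ill-conditioned even for $C=2$ (Section 6.2).

Unbiased corrections for noisy or set-valued labels are well understood when the noise process is known [13,14]. Learning from candidate sets with unknown distractors is possible under an ambiguity condition if the answer is a function of the features belonging to a known class [15]. We use no features and learn the correction itself.

Several of our ingredients are borrowed. The mixture of attentive and careless responses follows the single-choice model MACE [16]. Recovering a rank-one matrix around odd cycles is used for worker skills in [17,18], and our cyclic arrangements come from Katona [19]. Building a surrogate by correcting failed tests is the method of regularity lemmas and multicalibration [20,21]. The new step is to run such a procedure without labels, up to an unknown rotation, and to show that its tests make the odd-cycle formula valid for the surrogate.

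## 3. Setup

### 3.1. Problem Definition

Let $D\ge3$ and $1\le K<D$. Let $\mathcal B$ be the set of $K$-subsets of $[D]$, and let $u$ be the uniform distribution on $\mathcal B$. For a measure $M$ on $\mathcal B$, write $M(f)=\sum_A M(A)f(A)$.

A task has a hidden answer $T\in[D]$ with unknown law $\nu$. Given $T=t$, it receives two independent ballots $A,B$ with unknown law $W_t$. We observe the ballots of $m$ independent tasks.

A map $\psi:\mathcal B^2\to\mathbb R^D$ is an **$\varepsilon$-unbiased label** if

$$\big\|\mathbb E[\psi(A,B)\mid T=t]-e_t\big\|_1\le\varepsilon\qquad\text{for every }t\in[D],$$

where $e_t$ is the $t$th unit vector. Our goal is to learn such a map. No relabeling of the answers is allowed.

Unmarked vector norms are Euclidean. Running times count real arithmetic operations, with spectral decompositions treated as polynomial-time steps.

### 3.2. Worker Model with Unknown Distractors

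We assume that

$$W_t=\lambda U_t+(1-\lambda)N. \tag{1}$$

Here $\lambda\in(0,1]$ is the probability of an attentive ballot, $U_t$ is a distribution on ballots containing $t$, and $N$ is any distribution on $\mathcal B$. All are unknown. The model is **$C$-regular** if

$$\lambda\ge\frac1C,\qquad \frac1C\le \frac{K\nu_tU_t(A)}{u(A)}\le C\quad\text{whenever }t\in A. \tag{2}$$

Summing over $A\ni t$ gives $\nu_t\ge 1/(CD)$. The algorithm is given a valid value of $C$.

A worker of reliability $p>K/D$ in [1] corresponds to uniform $U_t$ and $N$, with $\lambda=(Dp-K)/(D-K)$. More generally, we may take $U_t(A)\propto e^{h_t(A)}$ on ballots containing $t$, for arbitrary functions with $|h_t|=O(\log D)$. Then $C$ is polynomial in $D$, provided that $\lambda$ and all $\nu_t$ are at least inverse polynomial.

Workers may differ from one another. If each follows (1) with her own parameters, then so does a randomly drawn worker, and only this average model has to be regular. If independently drawn workers answer up to $r$ tasks each, a greedy selection retains at least $m/(2r)$ tasks with disjoint workers, and these tasks are independent.

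## 4. Algorithms

### 4.1. Odd Cycles of Ballots

Define the measures

$$Y_t=\lambda\sqrt{\nu_t}\,U_t,\qquad G=\lambda\sum_t\nu_tU_t.$$

Centering removes $N$ from (1), so

$$\Delta(A,B):=\mathbb P(A,B)-\mathbb P(A)\mathbb P(B)=\sum_{t\in A\cap B}Y_t(A)Y_t(B)-G(A)G(B). \tag{3}$$

Disjoint ballots therefore reveal $G(A)G(B)$. Once $G$ is known, ballots with $A\cap B=\{t\}$ reveal $Y_t(A)Y_t(B)$. Such products determine their factors around a cycle of odd length $L$: for nonzero numbers $g_i$ with $g_L=g_0$,

$$g_0^2=\prod_{i=0}^{L-1}(g_ig_{i+1})^{(-1)^i}. \tag{4}$$

We use two kinds of **cycle system**. Each has a finite set $\Omega$ with the uniform distribution, a bijection $R$ with $R^L=\mathrm{id}$, a map $A:\Omega\to\mathcal B$, and a sign $\sigma$.

- **System 0**, for $2K<D$. A state $\omega$ is an ordered tuple of $L=2K+1$ distinct alternatives. The ballot $A(\omega)$ consists of its first $K$ entries, $R$ shifts cyclically by $K$ places, and $\sigma=-1$. The ballot $A(\omega)$ is uniform and is disjoint from $A(R\omega)$.
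- **System $t$**, for $2K\le D$ and $t\in[D]$. A state is an ordered tuple of $L=2K-1$ distinct alternatives other than $t$. The ballot consists of $t$ and the first $K-1$ entries, $R$ shifts by $K-1$ places, and $\sigma=1$. The ballot is uniform among those containing $t$, and $A(\omega)\cap A(R\omega)=\{t\}$.

For $2K<D$, Equations (3) and (4) already identify $G$, every $Y_t$, and hence $\nu$ and every $W_t$. However, they use probabilities of individual pairs of ballots, which are too small to estimate when $K$ is large.

### 4.2. The Iterative Procedure

Fix a cycle system, a function $f:\mathcal B\to[-1,1]$ and a number $\Lambda\ge1$. Put $\gamma=1/\Lambda$.

The procedure works with a hidden function $x$ from $\Omega$ to the unit ball of $\mathbb R^D$. Section 5.2 chooses $x$ so that, for bounded functions $\phi,\phi'$ on $\Omega$, the numbers

$$\Gamma_{\phi\phi'}=\big\langle\mathbb E[\phi x],\mathbb E[\phi'x]\big\rangle \tag{5}$$

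can be estimated from ballots.

The procedure maintains a surrogate $\xi$ from $\Omega$ to the same ball, and derives three functions from it:

$$\kappa(\omega)=\sigma\langle\xi(\omega),\xi(R\omega)\rangle,\qquad w(\omega)=\tfrac12\max\{\gamma^2-\kappa(\omega),0\},$$

$$\hat g(\omega)=\min\Big\{\Lambda,\ \prod_{i=0}^{L-1}\max\{\kappa(R^i\omega),\gamma^2\}^{(-1)^i/2}\Big\}. \tag{6}$$

Thus $\hat g$ applies (4) to the surrogate, while $w$ marks the edges whose product is too small.

The *variables* are the $2D+3$ functions

$$a_s=\mathbb I(s\in A(\omega))\ \ (s\in[D]),\qquad \xi_1,\dots,\xi_D,\qquad w,\qquad \hat g/\Lambda,\qquad f(A(\omega)),$$

together with their compositions with $R$ and $R^{-1}$. A **test** is a monomial of degree at most six in these variables. There are $J\le(6D+10)^6$ tests, each bounded by 1 in absolute value.

---

**Algorithm 1** Iterative Surrogate Fitting

**Input:** a cycle system, $f$, $\Lambda$, a step size $\eta\in(0,1)$, and access to (5).

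Set $\xi\leftarrow0$ and $\theta\leftarrow\eta^2/(16\sqrt D)$.

**Repeat** at most $2/\eta^2+1$ times:

1. Form the current tests. Obtain $\hat\Gamma$ with entrywise error at most $\theta^2/(3J\sqrt D)$.
2. Find $\hat V\in\mathbb R^{D\times J}$ minimizing $\|\hat V^{\top}\hat V-\hat\Gamma\|_F$. Its columns are indexed by tests.
3. Find an orthogonal matrix $O$ maximizing $\sum_i(O\hat V_{\xi_i})_i$.
4. By sampling $\Omega$, find $Z_\phi$ within $\theta$ of $\mathbb E[\phi\xi]$ for each test. Set $d_\phi\leftarrow O\hat V_\phi-Z_\phi$.
5. If every $\|d_\phi\|\le\eta$, leave the loop. Otherwise choose $\phi$ with $\|d_\phi\|>\eta$, and replace $\xi$ by the pointwise projection of $\xi+\eta\phi\,d_\phi/\|d_\phi\|$ onto the unit ball.

**Output:** an estimate of $\mathbb E[\hat g(\omega)f(A(\omega))]$ to within $\eta$, obtained by sampling $\Omega$.

---

Steps 2 and 3 are an eigendecomposition and a singular value decomposition.

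The surrogate is stored as its list of updates. To evaluate it at $\omega$, we replay the list on the whole orbit $\omega,R\omega,\dots,R^{L-1}\omega$. Every update refers only to values on this orbit. After $j$ updates, an evaluation therefore costs $(j+1)D^{O(1)}$ operations and $L$ evaluations of $f$.

### 4.3. From Averages to Labels

We use the data only through **queries**, which are estimates of $\mathbb E[f(A)f'(B)]$ for explicit functions $f,f'$ bounded by 1. Algorithm 1, applied to system 0 and then to system $t$, estimates $\nu_t$ and $W_t(f)$ from such queries (Lemma 2 below). The queries it makes also supply the features for $\psi$.

---

**Algorithm 2** Learning an Unbiased Label

1. Estimate every $\nu_t$. Record the queries $q_j(A,B)=f_j(A)f_j'(B)$ that were made, and add the constant function 1 to the list.
2. Estimate the matrix $H_{jt}=W_t(f_j)W_t(f'_j)$, obtaining $\hat H$.

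**Output:** $\psi(A,B)=\hat H^{+}q(A,B)$, where $\hat H^+$ is the pseudoinverse.

---

## 5. Analysis of Algorithms

### 5.1. Bounds on the Bias and the Error Probability

**Theorem 1.** *Let the model (1) be $C$-regular. Suppose that $2K<D$, or that $2K=D$ and $\lambda=1$. For $\varepsilon,\delta\in(0,1)$, Algorithm 2 can be implemented with*

$$m=(CD/\varepsilon)^{O(1)}\log(2/\delta)$$

*tasks, in time polynomial in $C$, $D$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output $\psi$ is an $\varepsilon$-unbiased label and satisfies*

$$\max_{A,B}\|\psi(A,B)\|_1\le P=(CD)^{O(1)}.$$

*The map $\psi$ can be evaluated in polynomial time. All exponents are absolute constants, independent of $K$.*

**Corollary 1.** *Fix such a map $\psi$, and consider a new task from the same model.*

*(a) Suppose that $\varepsilon\le1/2$ and the task receives $l$ conditionally independent ballots. Sum $\psi$ over $\lfloor l/2\rfloor$ disjoint pairs, and let $\hat T$ be the index of a largest coordinate. Then*

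$$\mathbb P(\hat T\ne T)\le(D-1)\exp\big(-\lfloor l/2\rfloor/(8P^2)\big).$$

*(b) Let $X$ be any observation that is independent of $(A,B)$ given $T$. For every loss $h(X,t)\in[-1,1]$,*

$$\Big|\mathbb E\sum_t\psi_t(A,B)h(X,t)-\mathbb E\,h(X,T)\Big|\le\varepsilon.$$

**Proof.** Given $T=t$, each difference $\psi_t-\psi_s$ with $s\ne t$ lies in $[-P,P]$ and has mean at least $1/2$. Hoeffding's inequality and a union bound give (a). For (b), condition on $(T,X)$. ∎

In (b), $X$ may be the task's features, another worker's response, or further ballots. Hence the error rates of any $M$ fixed rules based on $X$ can all be estimated to within $2\varepsilon$, with probability $1-\delta$, from $O(P^2\varepsilon^{-2}\log(2M/\delta))$ tasks without gold labels.

### 5.2. Proof of Theorem 1

We first state what Algorithm 1 computes. We then verify its hypotheses for both cycle systems. Finally, we show that the matrix $H$ in Algorithm 2 is well conditioned.

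We call the Monte Carlo estimates that involve no ballot data **simulations**. Whether they meet their tolerances depends on the run alone, and not on the model.

**Lemma 1.** *Let $c(A)$ be a vector whose entries are affine in the indicators $a_s$. Let $Q(A)$ be a matrix whose entries are polynomials of degree at most two in them. For each of $c$ and $Q$, suppose that the absolute values of all coefficients sum to at most $\Lambda$. Neither needs to be known. Writing $A=A(\omega)$ and $A'=A(R\omega)$, assume for every $\omega$ that:*

*(H1) $Q(A)x(\omega)=0$;*

*(H2) $g(\omega):=\langle c(A),x(\omega)\rangle\ge1/\Lambda$;*

*(H3) for all $z,z'$ in the unit ball,*

$$\big|\sigma\langle z,z'\rangle-\langle c(A),z\rangle\langle c(A'),z'\rangle\big|\le\Lambda\big(\|Q(A)z\|+\|Q(A')z'\|\big).$$

*If all its estimates meet their tolerances, Algorithm 1 returns $\mathbb E[g(\omega)f(A(\omega))]$ with error at most $(D\Lambda)^{O(1)}\eta^{1/4}$.*

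The proof is in Appendix A.

**Lemma 2.** *Let $2K\le D$. Given $t$, $\varepsilon$ and $f:\mathcal B\to[-1,1]$, there is a polynomial-time procedure that makes $(CD/\varepsilon)^{O(1)}$ queries and has a tolerance $\tau\le1$ with $1/\tau=(CD/\varepsilon)^{O(1)}$, such that the following holds. If its simulations meet their tolerances, it returns $\nu_t$ and $W_t(f)$ to within $\varepsilon$ for every $C$-regular model whose query values are within $\tau$ of the answers supplied. When $2K=D$, only models with $\lambda=1$ are considered.*

**Proof.** Put $S=C^2D$ and $\Lambda=(CD)^5$. Define

$$v_s=\sqrt{\nu_s},\qquad y_s(A)=Y_s(A)/u(A).$$

Then $\|v\|=1$, the vector $y(A)$ is supported on $A$, and $\langle v,y(A)\rangle=G(A)/u(A)$. By (2),

$$\|y(A)\|\le S,\qquad y_s(A)\ge1/S\ \ (s\in A),\qquad G(A)/u(A)\ge1/S. \tag{7}$$

For a test $\phi$, let $\phi^\circ(A)$ be its average over the states with ballot $A$, or zero if there are none. A random ordering of $[D]$ selects a uniform such state for every eligible $A$, by ordering the alternatives inside and outside $A$. Average over $O(\zeta^{-2}(D+\log(1/\delta')))$ fixed random orderings. By Hoeffding's inequality and a union bound over at most $2^D$ ballots, this approximates $\phi^\circ$ uniformly to within $\zeta$ with probability $1-\delta'$. We count this as a simulation and use the approximation in all queries. Its error is absorbed into the tolerance for $\hat\Gamma$.

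*Estimating $G(f)$.* If $2K=D$, then $\lambda=1$ and $G(f)=\mathbb Ef(A)$ is a single query. Otherwise use system 0 with

$$x=\frac{y-\langle v,y\rangle v}{S},\qquad c_s(A)=-\frac{1-a_s}{(D-K)v_s},$$

$$Q(A)z=\Big(\langle v,z\rangle,\ \big((1-a_s)(z_s+\langle c(A),z\rangle v_s)\big)_{s\in[D]}\Big).$$

Since $1/v_s\le\sqrt{CD}$, the coefficient sums are at most $\Lambda$. For $s\notin A$ we have $x_s=-\langle v,y\rangle v_s/S$. Thus $g=G(A)/(Su(A))$, and (H1) holds. Condition (H2) follows from (7).

For (H3), put $b=\langle c(A),z\rangle$ and $b'=\langle c(A'),z'\rangle$. Both have absolute value at most $\sqrt{CD}$, and

$$\langle z,z'\rangle+bb'=\langle z+bv,z'+b'v\rangle-b'\langle v,z\rangle-b\langle v,z'\rangle.$$

Every coordinate lies outside $A$ or outside $A'$. By Cauchy–Schwarz, the right side has absolute value at most

$$(1+2\sqrt{CD})\big(\|Q(A)z\|+\|Q(A')z'\|\big).$$

This proves (H3). By (3),

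$$\Gamma_{\phi\phi'}=S^{-2}\operatorname{Cov}\big(\phi^\circ(A),\phi'^\circ(B)\big),$$

which takes three queries. Lemma 1 therefore estimates $\mathbb E[gf]=G(f)/S$.

*Estimating $Y_t(f)$.* Use system $t$ with

$$x=y/S,\qquad c=e_t,\qquad Q=\operatorname{diag}(1-a_s).$$

Conditions (H1) and (H2) follow from the support of $y$ and from (7). Condition (H3) holds because every $s\ne t$ lies outside $A$ or outside $A'$.

The law of $A(\omega)$ is $(D/K)u$ on ballots containing $t$. Hence (3) gives

$$\Gamma_{\phi\phi'}=\Big(\frac D{KS}\Big)^2\Big[\operatorname{Cov}\big(\phi^\circ(A),\phi'^\circ(B)\big)+G(\phi^\circ)G(\phi'^\circ)\Big].$$

We obtain the values of $G$ from the preceding step. Lemma 1 then estimates $\mathbb E[gf]=DY_t(f)/(KS)$.

*Combining the estimates.* We have

$$\lambda=G(1),\qquad \sqrt{\nu_t}=Y_t(1)/\lambda,\qquad W_t(f)=\mathbb Ef(A)-G(f)+Y_t(f)/\sqrt{\nu_t}.$$

The denominators are at least $1/(CD)$, so inverse-polynomial accuracy suffices throughout. The calls to Algorithm 1 are nested only two deep, so the total cost is polynomial. ∎

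We now analyze Algorithm 2. Put $\alpha=1/(4CD)$. In its first step, apply Lemma 2 for every $t$, with $f=1$, regularity parameter $2C$ and accuracy $\alpha/6$. Answer the queries to within $\tau/2$. Both $1/\tau$ and the length $n$ of the recorded list are $(CD)^{O(1)}$. Suppose for now that all estimates meet their tolerances.

We claim that

$$\|Hz\|_\infty\ge(\tau/2)\|z\|_\infty\qquad\text{for all }z\in\mathbb R^D. \tag{8}$$

Otherwise, take $z$ with $\|z\|_\infty=1$ and $\|Hz\|_\infty<\tau/2$. The constant query shows that $z_0=\sum_tz_t$ satisfies $|z_0|<\tau/2$. Replace $\nu$ by

$$\nu'=\frac{\nu+\alpha z}{1+\alpha z_0},$$

keeping $\lambda$, $U_t$ and $N$ fixed. Since $3/5\le\nu'_t/\nu_t\le5/3$, the new model is $2C$-regular. Moreover,

$$\nu'-\nu=\frac{\alpha(z-z_0\nu)}{1+\alpha z_0}.$$

It follows that $\|H\nu'-H\nu\|_\infty\le\tau/2$ and $\|\nu'-\nu\|_\infty\ge2\alpha/5$.

The vectors $H\nu$ and $H\nu'$ list the query values in the two models. The supplied answers are therefore within $\tau$ of both. By Lemma 2, the same output is within $\alpha/6$ of both $\nu$ and $\nu'$. This contradicts $2\alpha/5>\alpha/3$ and proves (8).

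By (8), the least singular value of $H$ is at least $s_0=\tau/(2\sqrt D)$. In the second step, use Lemma 2 to obtain

$$\|\hat H-H\|_{\mathrm{op}}\le\varepsilon s_0/(2\sqrt D).$$

Then $\hat H$ has full column rank, $\|\hat H^+\|_{\mathrm{op}}\le2/s_0$, and

$$\mathbb E[\psi\mid T=t]-e_t=\hat H^+(H-\hat H)e_t.$$

The right side has $\ell_1$ norm at most $\varepsilon$. Also, $\|\psi\|_1\le2\sqrt{Dn}/s_0=(CD)^{O(1)}$.

There are $(CD/\varepsilon)^{O(1)}$ queries and simulations in total. We use fresh tasks for each query and fresh randomness for each simulation. Hoeffding's inequality and a union bound make all of them accurate with probability $1-\delta$, within the stated resources. ∎

### 5.3. Phase Transition

Beyond $K=D/2$, no version of Theorem 1 holds for all $C$, whatever its sample size or running time.

**Theorem 2.** *Let $D/2<K<D$. There are two models with $\lambda=1$, both $C$-regular for some finite $C$ depending on $D$, that have the same law of $(A,B)$ and satisfy $\|\nu^+-\nu^-\|_1\ge0.9$. Consequently, for any $m$, every algorithm fails to return a $0.4$-unbiased label with probability at least $1/2$ in one of them.*

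**Proof.** It suffices to treat $K=\lfloor D/2\rfloor+1$. Padding each ballot independently with uniformly chosen further alternatives then gives every larger $K$. Padding preserves the answer laws, the equality of the data laws, and the positivity of $U_t$ on all ballots containing $t$.

For $0<\beta<1/2$ and $z\in\mathbb R/D\mathbb Z$, define

$$F_A(z)=\prod_{s\notin A}\Big(\cos\frac{2\pi\beta}D-\cos\frac{2\pi(z-s)}D\Big).$$

The values $F_A(t\pm\beta)$ are positive for $t\in A$ and zero for $t\notin A$. Choose positive weights $\rho_A$, put $F=\sum_A\rho_AF_A$, and set

$$U_t^\pm(A)=\frac{\rho_AF_A(t\pm\beta)}{F(t\pm\beta)},\qquad \nu_t^\pm=\frac{F(t\pm\beta)^2}{\sum_sF(s\pm\beta)^2}.$$

Both models are regular for some finite $C$, and

$$\mathbb P^\pm(A,B)=\frac{\rho_A\rho_B\sum_t(F_AF_B)(t\pm\beta)}{\sum_tF(t\pm\beta)^2}.$$

The functions $F_AF_B$ and $F^2$ are trigonometric polynomials of degree at most $2(D-K)\le D-1$. The sum of such a polynomial over $D$ equally spaced points is $D$ times its constant coefficient. Hence $\mathbb P^+=\mathbb P^-$.

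To separate the answer laws, choose a ballot $A_0$ whose complement has no two cyclically adjacent elements. Let $\beta\to1/2$, and let the weights concentrate on $A_0$. In the limit, $\nu^-_{t+1}=\nu^+_t$, and $\nu^+_t>0$ exactly when $t,t+1\in A_0$. There are $2K-D\in\{1,2\}$ such indices. Since $D\ge3$, the limit satisfies

$$\|\nu^+-\nu^-\|_1\ge2\big(\max_t\nu_t^+-\min_t\nu_t^+\big)\ge1.$$

By continuity, some admissible $\beta$ and weights give at least $0.9$.

Finally, a $0.4$-unbiased label satisfies $\|\mathbb E\psi-\nu\|_1\le0.4$. No map can do so in both models, while an algorithm's output has the same law in both. ∎

## 6. Examples

The following examples are exact. We report no numerical experiments.

### 6.1. Two Approvals out of Five

For $(D,K)=(5,2)$, one of the formats tested in [1], the ballots $12,34,15,23,45$ form a cycle in which neighbors are disjoint. Equations (3) and (4) give

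$$G(12)^2=-\frac{\Delta(12,34)\,\Delta(15,23)\,\Delta(45,12)}{\Delta(34,15)\,\Delta(23,45)}.$$

Once $G$ is known, the triangle $12,13,14$ gives $Y_1(12)$ in the same way. For small formats, substituting empirical frequencies into these formulas estimates a regular model without iteration.

### 6.2. An Ill-Conditioned Model with $C=2$

Let $D$ be even, take $\lambda=1$, and split the alternatives into two halves. Call a ballot *balanced* if it has at least $K/4$ elements in each half. Define the joint law of $(T,A)$ by first drawing $A$ uniformly. If $A$ is balanced, choose a half with a fair coin and choose $T$ uniformly from the part of $A$ in that half. Otherwise choose $T$ uniformly from $A$. This model is 2-regular.

By Hoeffding's inequality for sampling without replacement, unbalanced ballots have probability at most $2e^{-K/8}$. The laws of $A$ given that $T$ lies in the first or the second half are therefore within $4e^{-K/8}$ in $\ell_1$. So the table $(W_t(A))$ is exponentially close to rank deficient.

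Suppose that a $1/4$-unbiased label were computed from a single ballot. The sum of its coordinates in the first half would have conditional means differing by at least $1/2$ between these two laws. Its values would then need $\ell_1$ norm at least $e^{K/8}/8$, even if the model were known. With two ballots and $2K\le D$, Theorem 1 learns a polynomially bounded label.

### 6.3. The Role of the Assumptions

Some restriction on mistakes is necessary. Suppose that the $W_t$ are arbitrary positive distributions. Apply a rotation close to the identity to all the vectors $(\sqrt{\nu_t}W_t(A))_t$. This produces another valid model with the same law of $(A,B)$, in which the vector $(\sqrt{\nu_t})_t$ has been rotated. Two ballots then cannot identify $\nu$.

Some lower bound in (2) is also necessary for $K\ge2$. Without one, two answers could have the same ballot law, with both always approved by attentive workers.

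## 7. Conclusions

Under model (1) and the density bounds (2), two approval ballots per task suffice to learn a nearly unbiased label in polynomial time for every $K<D/2$. No parametric model of the distractors is needed. For $K>D/2$ and large enough $C$, even the answer frequencies can be unidentifiable.

Our polynomial bounds have large exponents, which we have not tried to optimize. We leave open the case $K=D/2$ with careless ballots, and the location of the threshold when $C$ stays fixed as $D$ grows. The algorithm also relies on the two ballots having the same conditional law. An efficient method for two fixed workers with different laws would be a natural next step.

## Appendix A

We prove Lemma 1. All expectations here are over a uniform $\omega\in\Omega$, and $R$ preserves this distribution.

### Appendix A.1. Termination

**Lemma A1.** *If its estimates meet their tolerances, Algorithm 1 leaves the loop after at most $2/\eta^2$ updates. At that point there is an orthogonal matrix $O_*$ such that $\bar x=O_*^\top\xi$ satisfies*

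$$\|\mathbb E[\phi(x-\bar x)]\|\le2\eta\qquad\text{for every current test }\phi. \tag{A1}$$

**Proof.** Consider one round. Let $V$ have columns $\mathbb E[\phi x]$, so that $\Gamma=V^\top V$, and put $\Gamma'=\hat V^\top\hat V$. The optimality of $\hat V$ gives

$$\|\Gamma'-\Gamma\|_F\le2\|\hat\Gamma-\Gamma\|_F\le2\theta^2/(3\sqrt D).$$

The difference has rank at most $2D$, so its nuclear norm $\|\Gamma'-\Gamma\|_*$ is at most $\theta^2$.

The Powers–Størmer inequality [22] states that positive semidefinite matrices satisfy $\|\Gamma'^{1/2}-\Gamma^{1/2}\|_F^2\le\|\Gamma'-\Gamma\|_*$. Minimizing over orthogonal $O_0$, we obtain

$$\min_{O_0}\|\hat V-O_0V\|_F^2=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'-2\|\Gamma^{1/2}\Gamma'^{1/2}\|_*\le\|\Gamma'^{1/2}-\Gamma^{1/2}\|_F^2\le\theta^2.$$

Fix a minimizer and put $O_*=OO_0$. Then, for every test,

$$\big\|d_\phi-\mathbb E[\phi(O_*x-\xi)]\big\|\le2\theta. \tag{A2}$$

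If the loop ends in this round, (A1) follows because $2\theta\le\eta$.

To count updates, use the potential

$$\Psi(\xi)=\min_{O'\text{ orthogonal}}\mathbb E\|O'x-\xi\|^2.$$

For every orthogonal $O'$, the objective $\sum_i(O'\hat V_{\xi_i})_i$ is within $\sqrt D\theta$ of $\mathbb E\langle O'O_0x,\xi\rangle$. Step 3 therefore ensures that

$$\mathbb E\|O_*x-\xi\|^2\le\Psi(\xi)+4\sqrt D\theta.$$

By (A2), adding $\eta\phi\,d_\phi/\|d_\phi\|$ to $\xi$ lowers the left side by at least $2\eta(\eta-2\theta)-\eta^2$. Projection onto the unit ball cannot raise it, since $O_*x$ lies in that ball. Each update thus lowers $\Psi$ by at least

$$\eta^2-4\eta\theta-4\sqrt D\theta\ge\eta^2/2.$$

Since $\Psi(0)\le1$ and $\Psi\ge0$, there are at most $2/\eta^2$ updates. ∎

### Appendix A.2. Proof of Lemma 1

Write $X\lesssim Y$ for $X\le(D\Lambda)^{O(1)}Y$. Put

$$\bar g(\omega)=\langle c(A(\omega)),\bar x(\omega)\rangle.$$

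Both $|g|$ and $|\bar g|$ are at most $\Lambda$.

Each coordinate of $\bar x$ is linear in $\xi$, with absolute coefficient sum at most $\sqrt D$. Thus $\bar g$ is a polynomial of degree two in the variables. The algorithm does not know its coefficients, but it has tested every monomial. By (A1), if $\chi$ is a polynomial of degree at most five in the variables with absolute coefficient sum $\lesssim1$, then

$$|\mathbb E[(g-\bar g)\chi]|\lesssim\eta. \tag{A3}$$

If also $\chi\ge0$, then (H2) gives

$$\mathbb E[(\gamma-\bar g)\chi]\lesssim\eta. \tag{A4}$$

**Step 1: the edge products factor.** The coordinates of $Q^\top Q\bar x$ have degree at most five and coefficient sums $\lesssim1$. By (H1) and (A1),

$$\mathbb E\|Q\bar x\|^2=\mathbb E\langle\bar x-x,Q^\top Q\bar x\rangle\lesssim\eta.$$

Write $a=\bar g(\omega)$ and $b=\bar g(R\omega)$. Orthogonal maps preserve inner products, so $\kappa=\sigma\langle\bar x(\omega),\bar x(R\omega)\rangle$. Condition (H3) now gives

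$$\mathbb E|\kappa-ab|\lesssim\eta^{1/2}. \tag{A5}$$

**Step 2: few edge products are small.** We use the identity

$$\gamma(\gamma^2-ab)+\gamma(a-\gamma)^2=(\gamma-b)a^2+(\gamma-a)(2\gamma^2-ab).$$

Multiply by $w\ge0$, take expectations, and drop the square on the left. By (A5), replacing both occurrences of $ab$ by $\kappa$ costs $\lesssim\eta^{1/2}$. Since $w(\gamma^2-\kappa)=2w^2$, we obtain

$$2\gamma\,\mathbb Ew^2-\mathbb E[(\gamma-b)wa^2]-\mathbb E[(\gamma-a)w(2\gamma^2-\kappa)]\lesssim\eta^{1/2}.$$

Apply (A4) to the two subtracted terms, with

$$\chi=(w\bar g^2)\circ R^{-1}\qquad\text{and}\qquad\chi=w(2\gamma^2-\kappa).$$

These have degrees five and three. Both are nonnegative, the second because $w>0$ only where $\kappa<\gamma^2$. Hence $\mathbb Ew^2\lesssim\eta^{1/2}$.

Put $\kappa_+=\max\{\kappa,\gamma^2\}=\kappa+2w$. Together with (A5), this yields

$$\mathbb E|\kappa_+-ab|\lesssim\eta^{1/4}. \tag{A6}$$

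**Step 3: the cycle formula recovers $|\bar g|$.** Define

$$r_i=\frac{\bar g(R^i\omega)\,\bar g(R^{i+1}\omega)}{\kappa_+(R^i\omega)},\qquad E=\sum_{i=0}^{L-1}|r_i-1|.$$

Since $L\le D$ and $\kappa_+\ge\gamma^2$, inequality (A6) gives $\mathbb E[E]\lesssim\eta^{1/4}$.

If $E\le1/2$, then every $r_i$ is positive and $\sum_i|\log r_i|\le2E$. By (4), the product in (6) lies between $e^{-E}|\bar g|$ and $e^E|\bar g|$. Truncation at $\Lambda$ cannot increase its distance from $|\bar g|$, so

$$\big|\hat g-|\bar g|\big|\le2\Lambda E.$$

If $E>1/2$, the same inequality holds because both $\hat g$ and $|\bar g|$ lie in $[0,\Lambda]$. Therefore

$$\mathbb E\big|\hat g-|\bar g|\big|\lesssim\eta^{1/4}. \tag{A7}$$

**Step 4: the sign is correct.** Apply (A3) with $\chi=\hat g-\bar g$, and use (A7) to replace $\hat g$ by $|\bar g|$. This gives

$$\mathbb E\big[(g-\bar g)(|\bar g|-\bar g)\big]\lesssim\eta^{1/4}.$$

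The second factor is nonzero only where $\bar g<0$, and there the first factor is at least $\gamma$. Hence $\mathbb E[|\bar g|-\bar g]\lesssim\eta^{1/4}$. With (A7), it follows that $\mathbb E|\hat g-\bar g|\lesssim\eta^{1/4}$.

Finally, (A3) with $\chi=f(A(\omega))$ gives

$$|\mathbb E[(\hat g-g)f]|\le\mathbb E|\hat g-\bar g|+|\mathbb E[(\bar g-g)f]|\lesssim\eta^{1/4}.$$

The output simulation adds at most $\eta$. ∎

## References

1. Kim, J.; Lee, D.; Jung, K. Iterative learning for K-approval votes in crowdsourcing systems. *Appl. Sci.* **2021**, *11*, 630.
2. Shah, N.B.; Zhou, D.; Peres, Y. Approval voting and incentives in crowdsourcing. In *ICML*, 2015; arXiv:1502.05696.
3. Procaccia, A.D.; Shah, N. Is approval voting optimal given approval votes? In *NIPS*, 2015.
4. Karger, D.R.; Oh, S.; Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Oper. Res.* **2014**, *62*, 1–24.
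5. Dawid, A.P.; Skene, A.M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Stat.* **1979**, *28*, 20–28.
6. Kruskal, J.B. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **1977**, *18*, 95–138.
7. Allman, E.S.; Matias, C.; Rhodes, J.A. Identifiability of parameters in latent structure models with many observed variables. *Ann. Stat.* **2009**, *37*, 3099–3132.
8. Zhang, Y.; Chen, X.; Zhou, D.; Jordan, M.I. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In *NIPS*, 2014; arXiv:1406.3824.
9. Liu, Y.; Cheng, H.; Zhang, K. Identifiability of label noise transition matrix. In *ICML*, 2023.
10. Hanada, K.; Futami, F. Noisy-label calibration with multiple unreliable labels. *arXiv* **2026**, arXiv:2610.19543.
11. Vandermeulen, R.A.; Scott, C.D. An operator theoretic approach to nonparametric mixture models. *Ann. Stat.* **2019**, *47*, 2704–2733.
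12. Ibrahim, S.; Fu, X.; Kargas, N.; Huang, K. Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In *NeurIPS*, 2019.
13. Natarajan, N.; Dhillon, I.S.; Ravikumar, P.; Tewari, A. Learning with noisy labels. In *NIPS*, 2013.
14. Cid-Sueiro, J. Proper losses for learning from partial labels. In *NIPS*, 2012.
15. Liu, L.; Dietterich, T.G. Learnability of the superset label learning problem. In *ICML*, 2014.
16. Hovy, D.; Berg-Kirkpatrick, T.; Vaswani, A.; Hovy, E. Learning whom to trust with MACE. In *NAACL-HLT*, 2013.
17. Bonald, T.; Combes, R. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017; arXiv:1606.00226.
18. Ma, Y.; Olshevsky, A.; Saligrama, V.; Szepesvári, C. Crowdsourcing with sparsely interacting workers. *arXiv* **2017**, arXiv:1706.06660.
19. Katona, G.O.H. A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Comb. Theory Ser. B* **1972**, *13*, 183–184.
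20. Trevisan, L.; Tulsiani, M.; Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.
21. Hébert-Johnson, Ú.; Kim, M.P.; Reingold, O.; Rothblum, G.N. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.
22. Powers, R.T.; Størmer, E. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* **1970**, *16*, 1–33.
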